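# APPROXIMATING THE JOINT SPECTRAL RADIUS OF NON-NEGATIVE MATRICES BELOW THE SQUARE-ROOT BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $m$ matrices of dimension $n$ with non-negative entries, an accuracy $\epsilon\in(0,1)$, and let $p=(\ln m)/\epsilon$. The Kronecker lifting of Blondel and Nesterov approximates the joint spectral radius with relative quality $e^{-\epsilon}\ge 1-\epsilon$ through an eigenvalue problem of dimension $n^{\lceil p\rceil}$. Ellipsoidal norms for long products reduce the running time to $n^{p/2+O(1)}$. We show that the factor $1/2$ in this exponent is not optimal. There is an absolute constant $\delta>0$ such that, for non-negative rational matrices and all sufficiently large $n$ and $p$, a randomized algorithm attains the same quality in time $n^{(1/2-\delta)p}$, up to a polynomial in the bit size of the entries. The lower bound it returns is always valid. Our constant $\delta$ is very small, and matrices with entries of both signs are not covered.

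## 1. Introduction

The trajectories of the switched linear system

$$z_{k+1}=A_{\sigma_k}z_k,\qquad \sigma_k\in\{1,\dots,m\},\quad z_0\in R^n, \tag{1.1}$$

grow in the worst case at the rate

$$\rho=\rho(A_1,\dots,A_m)=\lim_{k\to\infty}\max_{\sigma\in\{1,\dots,m\}^k}\|A_{\sigma_k}\cdots A_{\sigma_1}\|^{1/k},$$

which is the *joint spectral radius* of Rota and Strang [18]. As in [5], a number $\xi$ has *relative quality* $\mu$ if $\mu\xi\le\rho\le\xi$. We study the cost of reaching the quality $e^{-\epsilon}$ in large dimension. Throughout, $m\ge2$, $0<\epsilon<1$ and

$$p=\frac{\ln m}{\epsilon}.$$

Blondel and Nesterov [5] proved that this cost is polynomial in $n$ for fixed $p$. For non-negative matrices their result reads

$$m^{-1/k}\rho^{1/k}\Big(\sum_iA_i^{\otimes k}\Big)\le\rho\le\rho^{1/k}\Big(\sum_iA_i^{\otimes k}\Big), \tag{1.2}$$

and one takes $k=\lceil p\rceil$. The sum of squares method [16] obtains the same guarantee from semidefinite constraints of size about $n^{p/2}$. The hierarchies designed for non-negative matrices [9, 10, 17] guarantee a quality $n^{-1/k}$ with about $m^k$ inequalities, which again leads to $n^p$.

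The best exponent known to us, with or without sign restrictions, comes from ellipsoidal norms. By John's theorem the best such norm has quality $1/\sqrt n$ [3, 6]. Applied to all products of length $\lceil(\ln n)/(2\epsilon)\rceil$, it gives a convex problem with $O(n^2)$ variables and about $n^{p/2}$ constraints. For fixed $m$ and $\epsilon$, a cutting plane method solves this problem in time $n^{p/2+O(1)}$. The guarantees of [1] for De Bruijn graphs require the same number of constraints.

We prove (Theorem 2) that for non-negative matrices, and for $n$ and $p$ larger than an absolute constant, randomized time

$$n^{(1/2-\delta)p} \tag{1.3}$$

is sufficient, up to a polynomial in the bit size. Here $\delta>0$ is an absolute constant.

The algorithm enumerates products slightly shorter than those required by John's theorem. If they reveal no growth, then a fast growing product must have a rigid structure, carried by about $\sqrt n$ coordinates. This structure yields a longer product with unusually large entries, and we look for its two halves separately, in the spirit of [12]. Matching the halves is a set similarity problem. The Chosen Path method of Christiani and Pagh [8] solves it at about the cost of the enumeration we are trying to beat. Our gain comes from showing that a small fraction of each search key can always be chosen more efficiently. For this we use frequencies of elements and remove dense parts of the data. Both ideas have precedents in similarity search [4, 15].

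**Contents.** Section 2 reduces the approximation problem to a search for a violated inequality. Section 3 describes fast growing products when no short product gives a violation, and Section 4 translates this description into statements about sets. The matching procedure is presented in Section 5. In Section 6 we construct its keys and prove the main result. Section 7 discusses the limitations.

**Notation.** A *word* is a finite, possibly empty, sequence $\sigma=\sigma_1\dots\sigma_k$ of symbols from $\{1,\dots,m\}$, and $A_\sigma=A_{\sigma_k}\cdots A_{\sigma_1}$. From now on all matrices are non-negative. Their rows and columns are indexed by a set $N$ with $|N|\le n$, so that $n$ is only an upper bound on the dimension. We write $A^{(j,i)}$ and $x^{(i)}$ for entries, $e_i$ for coordinate vectors, and $\operatorname{avg}$ for an arithmetic mean. A *power of two* may have a negative exponent.

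We use three standard facts [13]. First, $\rho(A_\sigma)\le\rho^k$ for words of length $k$. Second, $\rho^k\le\max_\sigma\|A_\sigma\|$ over these words, for every submultiplicative norm. Third, the joint spectral radius of a block triangular family is the largest joint spectral radius of its diagonal blocks.

## 2. Scalings and violations

A *scaling* is a pair of positive vectors $d,x$. Put $y^{(i)}=1/(nx^{(i)})$. The *sources* of the scaling are $x$ and the vectors $d^{(i)}e_i$. Its *sinks* are $y$ and the vectors $e_j/d^{(j)}$. A *violation* consists of a word $\sigma$, a source $s$ and a sink $f$ such that

$$\langle f,A_\sigma s\rangle>2 .$$

The first lemma applies Lozanovskii's factorization [14] to a monotone extremal norm. Its bound on the entries of products is well known; see, e.g., [7].

**Lemma 1.** *Suppose that $\sum_iA_i$ is irreducible, that all positive entries of the $A_i$ are at least $\mu\in(0,1]$, and that $\rho\le1$. Then there is a scaling for which $\langle f,A_\sigma s\rangle\le1$ for all words, sources and sinks. The entries of $d$ and $x$ lie in $[\mu^n/n,\,1]$.*

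*Proof.* For any $i,j$ there is a word $\sigma'$ with $A_{\sigma'}^{(i,j)}\ge\mu^n$. A diagonal entry of $A_{\sigma'}A_\sigma$ is at most the spectral radius of this matrix, hence at most one. So $A_\sigma^{(j,i)}\le\mu^{-n}$ for all $\sigma$, and

$$\|z\|=\sup_\sigma\big\|A_\sigma|z|\big\|_\infty$$

is a norm. It is monotone in $|z|$ and satisfies $\|A_\sigma z\|\le\|z\|$, $\|z\|_\infty\le\|z\|$ and $\|e_i\|\le\mu^{-n}$.

Let $d^{(i)}=1/\|e_i\|$, and let $x$ maximize $\sum_i\ln x^{(i)}$ over the positive part of the unit ball. All sources lie in the unit ball. Let $z\ge0$ be any point of this ball. Monotonicity gives $z^{(j)}\le d^{(j)}$, and optimality of $x$ in the direction $z-x$ gives $\sum_iz^{(i)}/x^{(i)}\le n$. Thus $\langle f,z\rangle\le1$ for all sinks. Taking $z=A_\sigma s$ proves the first claim. Taking $z=d^{(i)}e_i$ gives $x^{(i)}\ge d^{(i)}/n\ge\mu^n/n$. The upper bounds follow from $\|z\|_\infty\le\|z\|$. □

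By a *search procedure* we mean a randomized algorithm that receives rational matrices and a rational scaling with $d=(1,\dots,1)$. It returns a violation or reports failure. If $\rho\ge e^\epsilon$, it must return a violation with probability at least $1/2$.

**Lemma 2.** *Let the entries of the $A_i$ and the numbers $\epsilon,\zeta\in(0,1)$ be rationals of bit size at most $L$. One can compute a rational $\lambda$ such that $\lambda\le\rho$ always, and $\rho\le e^\epsilon(1+\zeta)\lambda$ with probability at least $2/3$, by calling a search procedure. The number of calls, the bit size of their inputs and the remaining work are polynomial in $n,m,L,1/\zeta$.*

*Proof.* We treat separately the strongly connected components of the graph of $\sum_iA_i$, as in [11], and return the largest answer. Zero blocks have answer zero. So assume that $\sum_iA_i$ is irreducible and nonzero. Then $2^{-L}\le\rho\le n2^L$.

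We test a threshold $\lambda$ by the classical subgradient (perceptron) iteration for the matrices $A_i/\lambda$. Represent a scaling by $\theta=(\ln d,\ln x)$ and start from $\theta=0$. At each step, conjugate by $\operatorname{diag}(d)$, so that $d$ becomes $(1,\dots,1)$, and call the search procedure several times. If all calls fail, reject $\lambda$.

Otherwise, consider the function $F(\theta)=\ln\langle f,A_\sigma s\rangle$ of the violation found. It is the logarithm of a sum of exponentials of affine functions whose gradients have norm at most $\sqrt2$. Hence it is convex and $\|\nabla F\|_2\le\sqrt2$. Replace $\theta$ by $\theta-\frac14\nabla F(\theta)$.

Suppose that $\rho\le\lambda$. Lemma 1 gives a point $\theta^*$ at which all such functions are non-positive, with $\|\theta^*\|_2\le R$ for a known polynomial bound $R\ge1$. Each step decreases $\|\theta-\theta^*\|_2^2$ by at least $\frac12\ln2-\frac18>\frac15$. If we round to a rational scaling with an error of at most $1/(30R)$ in $\theta$, the decrease is still at least $1/10$. We therefore accept $\lambda$ as soon as more than $10R^2$ steps have been made. An accepted threshold always satisfies $\lambda<\rho$. All bit sizes remain polynomial, since each step has length at most one.

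Test the thresholds $\frac13 2^{-L}(1+\zeta)^j$, $j=0,1,\dots$, up to the first one above $n2^L$. Return the largest accepted threshold, or zero if there is none. With logarithmically many calls per step, with probability at least $2/3$ every threshold not exceeding $e^{-\epsilon}\rho$ is accepted, in every component. The first threshold is of this kind, and the last is never accepted. So in this event the returned value satisfies $(1+\zeta)\lambda>e^{-\epsilon}\rho$. □

It remains to construct a fast search procedure. From now on $d=(1,\dots,1)$.

## 3. Structure of fast growing products

The procedure depends on an integer $M\ge3$ and a rational $\eta\in(0,1/(100M))$. Set

$$\tau=\frac{1/2-\eta}{3M},\qquad H=\lceil M/\eta\rceil .$$

Note that $\eta\le\tau$. Choose an integer $\ell$ with $0\le \ell-\tau(\ln n)/\epsilon\le2$, and put $Q=m^{M\ell}$.

We first take $M$ large, then $\eta$ small in terms of $M$, and finally $n$ and $p$ large in terms of both. *Constants in $O(\cdot)$ are absolute; in particular, they do not depend on $M$ or $\eta$.* The symbol $o(1)$ refers to $n\to\infty$ with $M,\eta$ fixed, uniformly in all other data. We write $Z\approx Z'$ if $Z/Z'=n^{o(1)}$. Since $m\le e^p$,

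$$m^\ell\ge n^{\tau p},\qquad Q^3=n^{(1/2-\eta+o(1))p}. \tag{3.1}$$

In running times, $\tilde O(Z)$ stands for $Z\,n^{O(1)+o(1)p}$ times a polynomial in the bit size of the input. Our target is $\tilde O(Q^3)$.

**Test 1.** Check all words of length at most $3M\ell$ with all sources and sinks.

This takes time $\tilde O(Q^3)$. In the rest of this section we assume that $\rho\ge e^\epsilon$ and that Test 1 finds no violation. Then all the tested products have entries at most $2$, and the empty word gives $1/(2n)\le x^{(i)}\le2$.

The sum of the absolute values of the entries is a submultiplicative norm. Hence there is a word of length $H\ell$ whose product has sum of entries at least $\rho^{H\ell}\ge n^{H\tau}$. Fix such a word and cut it into $H$ segments of length $\ell$. For $0\le a<b\le H$, let $B(a,b)$ be the product corresponding to the segments $a+1,\dots,b$.

We extract a regular part of this product by a standard pigeonhole and deletion argument (compare [2]).

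**Lemma 3.** *There are nonempty sets $S_0,\dots,S_H\subseteq N$, numbers $\chi_t$ and $\mu_t$ with $\mu_0=0$, and matrices $0\le C(a,b)\le B(a,b)$ supported on $S_b\times S_a$, such that $C(a,b)=C(c,b)C(a,c)$ for $a<c<b$. With $s_t=\log_n|S_t|$ and $\Delta(a,b)=\mu_b-\mu_a$, they have the following properties.*

1. *The number $n^{-\chi_t}$ is a power of two, and $n^{-\chi_t}\le x^{(i)}<2n^{-\chi_t}$ for $i\in S_t$.*
2. *Each column of $C(a,b)$ indexed by $S_a$ has sum $\approx n^{\Delta(a,b)+(s_b-s_a)/2}$. Each row indexed by $S_b$ has sum $\approx n^{\Delta(a,b)+(s_a-s_b)/2}$.*
3. *$\mu_H\ge H\tau-1-o(1)$.*

*Proof.* Give the path $(z_0,\dots,z_H)\in N^{H+1}$ the weight $\prod_tB(t-1,t)^{(z_t,z_{t-1})}$. The total weight is at least $n^{H\tau}$. The paths with a factor below $n^{-H-2}$ have total weight at most $2^H/n$, and we discard them. Classify the others by rounding every factor and every $x^{(z_t)}$ down to a power of two. There are $n^{o(1)}$ classes. So some class $\mathcal P_0$, with rounded factors $w_t$ and rounded coordinates $n^{-\chi_t}$, satisfies

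$$|\mathcal P_0|\prod_tw_t\ge n^{H\tau-o(1)}. \tag{3.2}$$

A path contains $2H+1$ *items*, one of each type: the vertices $z_t$ and the edges $(z_{t-1},z_t)$. By a second classification, there are numbers $c_\iota$ and a subset $\mathcal P_1\subseteq\mathcal P_0$ with $|\mathcal P_1|\approx|\mathcal P_0|$, such that each item of type $\iota$ occurring in $\mathcal P_1$ lies in between $c_\iota$ and $2c_\iota$ paths of $\mathcal P_0$. At most $|\mathcal P_0|/c_\iota$ items of type $\iota$ occur in $\mathcal P_1$.

Starting from $\mathcal P_1$, repeatedly delete all paths through an item of any type $\iota$ that lies in fewer than

$$\frac{c_\iota|\mathcal P_1|}{(4H+2)|\mathcal P_0|}$$

remaining paths. At most half of $\mathcal P_1$ is deleted. Each surviving item of type $\iota$ lies in $\approx c_\iota$ surviving paths.

Let $S_t$ be the set of surviving vertices at time $t$, and $E_t$ the set of surviving edges from time $t-1$ to time $t$. By counting the paths through a vertex and through its edges, we see that all out-degrees in $E_t$ agree up to a factor $n^{o(1)}$, and so do all in-degrees. They are therefore $\approx|E_t|/|S_{t-1}|$ and $\approx|E_t|/|S_t|$, respectively.

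Let $C(t-1,t)$ have the entry $w_t$ on each edge of $E_t$ and zeros elsewhere. Define $C(a,b)$ by multiplication, and define $\mu_t$ by

$$n^{\mu_t-\mu_{t-1}}=w_t|E_t|\,(|S_{t-1}||S_t|)^{-1/2}.$$

Property 2 holds for $b=a+1$, and hence for all $a<b$. The sum of the entries of $C(0,H)$ is $\approx n^{\mu_H+(s_0+s_H)/2}$. It is also at least $\frac12|\mathcal P_1|\prod_tw_t$, so (3.2) gives property 3. □

At most times, the inequalities checked by Test 1 are almost equalities for this regular part. This determines the sizes of the sets $S_t$.

**Lemma 4.** *There are times $a$, $c=a+2M$ and $b=a+4M$ in $[M,H-M]$, and a number $g$ with $\frac16-O(\eta)\le g\le\frac12+O(\eta)$, such that*

$$s_t=\tfrac12+O(\eta),\quad\chi_t=\tfrac12+O(\eta)\qquad\text{for }t\in\{a-M,a,c,b,b+M\}, \tag{3.3}$$

$$\Delta(a-M,c)=\tfrac12+O(\eta),\qquad\Delta(c,b+M)=\tfrac12+O(\eta), \tag{3.4}$$

*and the numbers $\Delta_1=\Delta(a,c)$ and $\Delta_2=\Delta(c,b)$ satisfy*

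$$\Delta_1+\Delta_2=\tfrac12+g+O(\eta),\qquad\Delta_1,\Delta_2\le2g+O(\eta). \tag{3.5}$$

*Moreover,*

$$C(a-M+1,a)\,x\ge n^{-\Delta_1-O(\tau)}\ \text{ on }S_a,\qquad C(b,b+M-1)^Ty\ge n^{-\Delta_2-O(\tau)}\ \text{ on }S_b. \tag{3.6}$$

*Proof.* Consider first any window $(a,b)$ with $0<b-a\le3M$, and write $\Delta=\Delta(a,b)$. Define

$$\begin{aligned}
r_1&=\tfrac12(s_a+s_b)-\Delta, & r_2&=1+\chi_a-\chi_b-\tfrac12(s_a+s_b)-\Delta,\\
r_3&=1-\chi_b+\tfrac12(s_a-s_b)-\Delta,\quad & r_4&=\chi_a+\tfrac12(s_b-s_a)-\Delta .
\end{aligned}$$

By Lemma 3, the mean entry of $C=C(a,b)$ on $S_b\times S_a$ is $\approx n^{-r_1}$. For $i\in S_a$ and $j\in S_b$ we also have

$$\langle y,Cx\rangle\approx n^{-r_2},\qquad\langle y,Ce_i\rangle\approx n^{-r_3},\qquad\langle e_j,Cx\rangle\approx n^{-r_4}.$$

Test 1 shows that $r_1,\dots,r_4\ge-o(1)$. Since

$$r(a,b):=r_1+r_2=r_3+r_4=1+\chi_a-\chi_b-2\Delta, \tag{3.7}$$

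each of the four numbers is at most $r(a,b)+o(1)$. Note also that

$$r_4-r_1=\chi_a-s_a,\qquad r_3-r_1=1-\chi_b-s_b. \tag{3.8}$$

The bound on $r_1$ gives $\Delta\le1+o(1)$ for all these windows. Hence $\mu_{H-t}-\mu_t\ge H\tau-4$ for $t<3M$. The $\chi_t$ are bounded, so for $h\le3M$ telescoping yields

$$\sum_{t=0}^{H-h}r(t,t+h)\le H+O(M)-2\sum_{t=0}^{h-1}(\mu_{H-t}-\mu_t)\le H(1-2h\tau)+O(M).$$

The right-hand side is $O(\eta H)$ for $h=3M$, and $O(\tau H)$ for $h=3M-1$.

Choose an integer $t_0$ uniformly in $[4M,H-10M]$, and put $t_\nu=t_0+\nu M$. There are at least $H/2$ choices. Apply Markov's inequality to the non-negative quantities $r+\eta$ for the eighteen windows below. For some $t_0$ we get

$$r(t_\nu,t_{\nu+3})=O(\eta)\qquad(-4\le\nu\le7),$$

$$r(t_\nu,t_\nu+3M-1)=O(\tau),\quad r(t_\nu-3M+1,t_\nu)=O(\tau)\qquad(\nu=2,3,4). \tag{3.9}$$

For $-1\le\nu\le7$, use (3.8) for the windows of length $3M$ that start and end at $t_\nu$. It gives $s_{t_\nu}=\frac12+O(\eta)$ and $\chi_{t_\nu}=\frac12+O(\eta)$. Then (3.7) gives $\Delta(t_\nu,t_{\nu+3})=\frac12+O(\eta)$ for $-1\le\nu\le4$.

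Put $g_\nu=\Delta(t_\nu,t_{\nu+1})$. It follows that $g_0+g_1+g_2=\frac12+O(\eta)$ and that $g_{\nu+3}=g_\nu+O(\eta)$ for $\nu=0,1,2$. Choose $\nu\in\{0,1,2\}$ with the largest $g_\nu$, and set $g=g_\nu$ and $a=t_\nu$. This proves (3.3)–(3.5) and the lower bound on $g$. The upper bound on $g$ follows from $r_1\ge-o(1)$ for the window $(t_\nu,t_{\nu+1})$.

Finally, by Lemma 3, the entries of $C(b,b+M-1)^Ty$ on $S_b$ are $\approx n^{-r_3-\Delta_2+(s_c-s_b)/2}$, where $r_3$ refers to the window $(c,c+3M-1)$. The entries of $C(a-M+1,a)x$ on $S_a$ are $\approx n^{-r_4-\Delta_1+(s_c-s_a)/2}$, where $r_4$ refers to $(c-3M+1,c)$. Now (3.3) and (3.9) give (3.6). □

## 4. Level sets of columns and rows

Let $W$ be the set of the $Q^2$ words of length $2M\ell$. Call a pair $(u,v)\in W^2$ *violating* if $A_vA_u$ has an entry larger than $2$. Such a pair provides a violation.

Call a number *admissible* if it is a power of two in $[n^{-10},n^{10}]$. For admissible $\omega,w,w'$ define

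$$\Omega=\{z:\ \omega\le x^{(z)}<2\omega\},\qquad X_u^i=\{z\in\Omega:\ A_u^{(z,i)}\ge w\},\qquad Y_v^j=\{z\in\Omega:\ A_v^{(j,z)}\ge w'\}.$$

Let $T$ be a tuple of elements of $N$, possibly empty and with repetitions allowed. Denote by $\Phi_i(T)$ the fraction of words $u\in W$ for which $X_u^i$ contains all entries of $T$. Put $\Phi_i(z|T)=\Phi_i(Tz)/\Phi_i(T)$, where $Tz$ is $T$ followed by $z$, and $0/0=0$. Define $\Psi_j$ in the same way from the sets $Y_v^j$. We use two lengths of tuples:

$$k_2=\lfloor\tau p\rfloor,\qquad k_1=\lfloor k_2/1400\rfloor .$$

**Test 2.** Run through all admissible $\omega,w,w'$, all indices $i,j$, and all tuples $T$ of length less than $k_2$. If $\Phi_i(T)>0$, compute the mean $\bar x$ of $A_ue_i$ over the words counted in $\Phi_i(T)$. If $\Psi_j(T)>0$, compute the mean $\bar y$ of $A_v^Te_j$ over the words counted in $\Psi_j(T)$. For all words $\sigma$ of length $(3M-1)\ell$, check that

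$$\langle y,A_\sigma\bar x\rangle\le2,\qquad\langle\bar y,A_\sigma x\rangle\le2 .$$

If a check fails, one of the terms of the mean gives a violation, and we find it by scanning $W$. Since $n^{k_2}\le m^\ell\le Q$, the test takes time $\tilde O\big(n^{k_2}(Q^2+Q^3/m^\ell)\big)=\tilde O(Q^3)$.

Below, $\Lambda$ is the smallest power of two that is at least $n^{c_0\eta}$, where $c_0$ is a sufficiently large absolute constant.

**Lemma 5.** *Suppose that $\rho\ge e^\epsilon$ and that Tests 1 and 2 find no violation. Then there are words $u^*,v^*\in W$, nonempty sets $S,S'\subseteq N$, and admissible numbers $\omega,w,w',G,I,D,D'$ with*

$$n^{1/700}\le G\le n^{1/100},\qquad128\le\Lambda\le G/3,\qquad I\ge G^{99},$$

*such that the following statements hold.*

(a) $\operatorname{avg}_{i\in S,\,j\in S'}|X^i_{u^*}\cap Y^j_{v^*}|\ge I$.

(b) *$|X^i_{u^*}|\le D$ for $i\in S$, $\ |Y^j_{v^*}|\le D'$ for $j\in S'$, and $D,D'\le\Lambda IG^{100}$.*

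(c) *If $(u,v)$ is not violating, then $|X^i_u\cap Y^j_v|\le\Lambda IG^{-100}$ for all $i,j$.*

(d) *For every tuple $T$ of length less than $k_2$,*

$$\operatorname*{avg}_{j\in S'}\sum_{z\in Y^j_{v^*}}\Phi_i(z|T)\le\frac{I^2}{DG^{99}}\quad(i\in N),\qquad\operatorname*{avg}_{i\in S}\sum_{z\in X^i_{u^*}}\Psi_j(z|T)\le\frac{I^2}{D'G^{99}}\quad(j\in N).$$

*In particular, by* (a) *and* (c), *the pair $(u^*,v^*)$ is violating.*

*Proof.* Take $a,c,b,g$ from Lemma 4. Let $u^*$ and $v^*$ be the words of $B(a,c)$ and $B(c,b)$. Let $G$ be the largest power of two not exceeding $n^{g/100}$. The stated bounds on $G$ and $\Lambda$ hold for small $\eta$ and large $n$. Put $\omega=n^{-\chi_c}$. Then $S_c\subseteq\Omega$, and the entries of both $x$ and $y$ on $\Omega$ are $n^{-1/2+O(\eta)}$.

By Lemma 3, (3.3) and (3.4), the entries of $C(a-M,a)x$ on $S_a$ are at least $n^{-\Delta_1-O(\eta)}$. Test 1 gives $\langle y,A_{u^*}C(a-M,a)x\rangle\le2$. Therefore

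$$\operatorname*{avg}_{i\in S_a}\sum_{z\in\Omega}A_{u^*}^{(z,i)}\le n^{\Delta_1+O(\eta)} .$$

The window $(c,b+M)$ gives the corresponding bound for the rows of $A_{v^*}$. By Markov's inequality, after removing a fraction at most $n^{-\eta}$ of $S_a$ and of $S_b$, we are left with sets $S$ and $S'$ such that

$$\sum_{z\in\Omega}A_{u^*}^{(z,i)}\le n^{\Delta_1+c_1\eta}\quad(i\in S),\qquad\sum_{z\in\Omega}A_{v^*}^{(j,z)}\le n^{\Delta_2+c_1\eta}\quad(j\in S'), \tag{4.1}$$

with an absolute constant $c_1$.

The sum of the entries of $C(a,b)$ is $n^{1+g+O(\eta)}$. By property 2 of Lemma 3, the removed rows and columns carry a fraction at most $n^{-\eta+o(1)}$ of this sum. Hence

$$\sum_{i\in S,\ z\in\Omega,\ j\in S'}A_{u^*}^{(z,i)}A_{v^*}^{(j,z)}\ge n^{1+g-O(\eta)} .$$

All factors are at most $2$, so the terms with a factor below $n^{-3}$ contribute at most $2$. Round both factors of each remaining term down to powers of two. Among the $O(\log^2n)$ resulting classes, let $(w,w')$ have the largest contribution. Since $|S||S'|\le n^{1+O(\eta)}$, the mean in (a) is at least $n^{g-c_2\eta}/(ww')$ for an absolute constant $c_2$. Round this number down to a power of two $I$. Then (a) holds, and

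$$Iww'=n^{g+O(\eta)}. \tag{4.2}$$

As $w,w'\le2$, we have $I\ge G^{99}$.

Round $n^{\Delta_1+c_1\eta}/w$ and $n^{\Delta_2+c_1\eta}/w'$ up to powers of two $D$ and $D'$. By (4.2),

$$D\le In^{\Delta_1-g+O(\eta)},\qquad D'\le In^{\Delta_2-g+O(\eta)} . \tag{4.3}$$

Together with (4.1) and (3.5), this proves (b). All the chosen numbers are admissible, because $w,w'\ge n^{-3}/2$ and $I\le\min\{n,D,D'\}$.

If $(u,v)$ is not violating, then $ww'|X_u^i\cap Y_v^j|\le2$. So (c) follows from (4.2).

To prove (d), we may assume that $\Phi_i(T)>0$. The mean $\bar x$ of Test 2 satisfies $\bar x^{(z)}\ge w\,\Phi_i(z|T)$. The word of $B(c,b+M-1)$ has length $(3M-1)\ell$, and its product is entrywise at least $C(b,b+M-1)A_{v^*}$. Test 2 and (3.6) give

$$2\ge n^{-\Delta_2-O(\tau)}\,ww'\sum_{j\in S'}\sum_{z\in Y^j_{v^*}}\Phi_i(z|T).$$

By (3.3), (3.5) and (4.2), the first mean in (d) is therefore at most

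$$n^{\Delta_2-1/2+O(\tau)}/(ww')=In^{-\Delta_1+O(\tau)} .$$

By (4.3), its product with $D$ is at most $I^2n^{-g+O(\tau)}$. We fix $M$ so large that this last term $O(\tau)$ is at most $1/700$. The product is then at most $I^2G^{-99}$. The second inequality follows in the same way from $\bar y$ and the first part of (3.6). □

In the next two sections we use only the conclusions of Lemma 5, which are symmetric in the two families of sets. There are $O(\log^7n)$ choices for its seven numerical parameters, so the algorithm can try all of them. It never needs to know $S$ or $S'$.

## 5. Random keys

We assign to each word a collection of keys, and examine only pairs of words with a common key. In the method of [8], a key is a tuple of randomly selected elements of a set. If we select at rate $1/I$, then by Lemma 5 each coordinate multiplies the number of keys by at most about $G^{100}$, and divides the number of non-violating matches by at least about $G^{100}$. Starting from $Q^2$ words and $Q^4$ pairs, these two costs meet at $Q^3$, up to a loss $n^{O(\eta)p}$.

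This loss can exceed the saving $n^{\eta p}$ in (3.1). The next lemma shows how a more efficient initial part of the key compensates for it.

**Lemma 6.** *Assume the conclusions of Lemma 5, with known numerical parameters. Let $1\le h\le k_2$ and $0\le\alpha<\beta\le110$, and let $J\ge1$ be a power of two. Suppose that we are given sets $P_u,R_v\subseteq N^h$ for $u,v\in W$ such that*

$$|P_{u^*}\cap R_{v^*}|\ge J, \tag{5.1}$$

$$|P_u|,\,|R_v|\le J(\Lambda^3G^\alpha)^h\quad\text{for all }u,v, \tag{5.2}$$

$$\sum_{(u,v)\text{ not violating}}|P_u\cap R_v|\le Q^4J(\Lambda^3G^{-\beta})^h . \tag{5.3}$$

*Then a violating pair can be found with probability at least $1/2$ in time*

$$\tilde O\big(Q^2n^h+Q^3G^{-(\beta-\alpha)h/2}\,n^{O(\eta)p}\big).$$

*Proof.* By trying all pairs of indices, we may assume that we know $i\in S$ and $j\in S'$ with $|X^i_{u^*}\cap Y^j_{v^*}|\ge I$. Discard the words $u$ with $|X_u^i|>D$ and the words $v$ with $|Y_v^j|>D'$. Define the integer $K$ by

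$$G^{100K}\le QG^{-(\alpha+\beta)h/2}<G^{100(K+1)} .$$

We have $K\ge0$ because $G^{110h}\le n^{1.1\tau p}\le Q$. We have $K\le2p$ by (3.1) and $G^{100}\ge n^{1/7}$.

Choose independent random sets $Z_0\subseteq N^h$ and $Z_1,\dots,Z_K\subseteq N$. Each element is included independently, with probability $1/J$ for $Z_0$ and $1/I$ for the other sets. The keys of $u$ and of $v$ are, respectively, the elements of

$$(P_u\cap Z_0)\times\prod_{l=1}^K(X_u^i\cap Z_l)\qquad\text{and}\qquad(R_v\cap Z_0)\times\prod_{l=1}^K(Y_v^j\cap Z_l).$$

List and sort the keys. For each key, compute $A_vA_u$ for the pairs sharing it, and stop at the first violating pair. The pair $(u^*,v^*)$ shares a key with probability at least $(1-1/e)^{K+1}\ge2^{-K-1}$.

By (5.2) and Lemma 5(b), the expected number of keys is at most

$$2Q^2(\Lambda^3G^\alpha)^h(\Lambda G^{100})^K .$$

By (5.3) and Lemma 5(c), the expected number of matches of non-violating pairs, counted once for each common key, is at most

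$$Q^4(\Lambda^3G^{-\beta})^h(\Lambda G^{-100})^K .$$

By the choice of $K$, the sum of these two bounds is at most

$$U=3Q^3G^{100-(\beta-\alpha)h/2}\Lambda^{3h+K}.$$

Abandon the trial if the number of keys listed plus the number of non-violating matches examined exceeds $2^{K+2}U$. By Markov's inequality, a trial succeeds with probability at least $2^{-K-2}$. So $2^{K+2}$ independent trials succeed with probability at least $1/2$. The time bound follows from $\Lambda^{3h+K}\le n^{O(\eta)p}$ and $4^K\le n^{o(1)p}$. □

## 6. Cleaning and the main result

We now construct the sets $P_u$ and $R_v$. Tuples of small frequency produce few matches, so they are efficient keys. We will make frequent tuples efficient as well, by arranging that each set contains few of them.

For $\kappa>0$ put

$$F_i(T,\kappa)=\{z:\ \Phi_i(z|T)\ge G^{-\kappa}\}.$$

The *$(k,\kappa,\gamma)$-cleaning* of $X_u^i$ runs through the tuples $T$ of length less than $k$ in a fixed order. Whenever the current set has at least $IG^{100-\gamma}$ elements in $F_i(T,\kappa)$, it removes all these elements. We call the removed subset a *piece*. The frequencies $\Phi_i$ always refer to the original sets. The sets $Y_v^j$ are cleaned in the same way, using $\Psi_j$. Computing the frequencies and cleaning all the sets takes time $\tilde O(Q^2n^k)$.

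**Lemma 7.** *Let $|X_u^i|\le\Lambda IG^{100}$, let $\gamma>0$, and let $\tilde X$ be the result of the $(k,\kappa,\gamma)$-cleaning of $X_u^i$. Then at most $\Lambda G^\gamma$ pieces are removed. For $0<\kappa'<\kappa$, the number of tuples $T\in\tilde X^k$ with $\Phi_i(T)>G^{-\kappa'k}$ is at most*

$$\big(2\Lambda IG^{100-\gamma(1-\kappa'/\kappa)}\big)^k .$$

*The same holds for $Y_v^j$ and $\Psi_j$.*

*Proof.* The pieces are disjoint, which gives the first claim. For $T=(z_1,\dots,z_k)$ we have

$$\Phi_i(T)=\prod_{l=1}^k\Phi_i(z_l|z_1\dots z_{l-1}).$$

Call the position $l$ *dense* if its factor is at least $G^{-\kappa}$. If $\Phi_i(T)>G^{-\kappa'k}$, then more than $(1-\kappa'/\kappa)k$ positions are dense. Fix the set of dense positions, in one of at most $2^k$ ways, and choose the entries from left to right. After cleaning, a dense position allows fewer than $IG^{100-\gamma}$ choices. Any other position allows at most $\Lambda IG^{100}$. □

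Cleaning may destroy the intersections we are looking for. In that case, one of the removed pieces indicates a small set to which the search can be restricted.

**Theorem 1.** *For suitable absolute constants $M$ and $\eta$, and all sufficiently large $n$ and $p$, there is a search procedure for non-negative matrices with running time $\tilde O(Q^3)$.*

*Proof.* Run Tests 1 and 2. Suppose that they find no violation and that $\rho\ge e^\epsilon$, so that Lemma 5 applies. We distinguish two cases, and in each we describe a computation that succeeds for a correct choice of some parameters. The procedure runs both computations for all choices, stops each run at the time bound given below, and returns only verified violations. Its running time is thus bounded on every input. In both cases, a word $u$ with $|X_u^i|>D$ receives $P_u=\emptyset$, and a word $v$ with $|Y_v^j|>D'$ receives $R_v=\emptyset$.

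We will use the following observation. If $P_u\subseteq(X_u^i)^h$ for all $u$, and all tuples in the sets $R_v$ satisfy $\Phi_i(T)\le\varphi$, then

$$\sum_{u,v}|P_u\cap R_v|\le Q^2\sum_v\sum_{T\in R_v}\Phi_i(T)\le Q^4\varphi\max_v|R_v| . \tag{6.1}$$

Denote by $\tilde X_u^i$ and $\tilde Y_v^j$ the results of the $(k_1,220,1)$-cleaning.

**1. A large intersection survives.** Suppose that $|\tilde X^i_{u^*}\cap\tilde Y^j_{v^*}|\ge I/2$ for some $i\in S$ and $j\in S'$. Put $h=k_1$ and $J=(I/2)^h/4$. Cover $N^h$ by three classes of tuples:

$$\Phi_i(T)\le G^{-210h};\qquad\Psi_j(T)\le G^{-210h};\qquad\min\{\Phi_i(T),\Psi_j(T)\}>G^{-210h}.$$

One class contains at least $J$ tuples of $(\tilde X^i_{u^*}\cap\tilde Y^j_{v^*})^h$. Let $P_u$ and $R_v$ consist of the tuples of this class in $(\tilde X_u^i)^h$ and $(\tilde Y_v^j)^h$. Then (5.1) holds.

For the first class, all sizes are at most $(\Lambda IG^{100})^h$. This and (6.1) give (5.2) and (5.3) with $\alpha=100$ and $\beta=110$. The second class is symmetric. For the third class, Lemma 7 bounds the sizes by

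$$(2\Lambda IG^{100-1/22})^h\le J(16\Lambda G^{100-1/22})^h,$$

so we can take $\alpha=100-1/22$. Lemma 5(c) gives $\beta=100$.

For each class $\beta-\alpha\ge1/22$. Since $G\ge n^{1/700}$, Lemma 6 finds a violating pair in time

$$\tilde O\big(Q^2n^{k_1}+Q^3n^{-k_1/30800+O(\eta)p}\big). \tag{6.2}$$

This bound includes the enumeration of $i$, $j$ and the class.

**2. No large intersection survives.** By Lemma 5(a), there are at least $I|S||S'|$ triples $(i,z,j)$ with $i\in S$, $j\in S'$ and $z\in X^i_{u^*}\cap Y^j_{v^*}$. Now fewer than $I|S||S'|/2$ of them survive the cleaning. By symmetry, we may assume that the cleaning of the sets $X^i_{u^*}$ destroys at least $I|S||S'|/4$ triples. (The procedure tries both sides.)

These sets lose at most $|S|\Lambda G$ pieces in total. Hence there are $i\in S$ and a tuple $T_0$ of length less than $k_1$ such that $F=F_i(T_0,220)$ satisfies

$$\operatorname*{avg}_{j\in S'}|X^i_{u^*}\cap F\cap Y^j_{v^*}|\ge\frac I{4\Lambda G}. \tag{6.3}$$

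Since a piece has been removed, $D\ge IG^{99}$. So Lemma 5(d) implies, for all $\kappa>0$ and all $T$ of length less than $k_2$,

$$\operatorname*{avg}_{j\in S'}|F_i(T,\kappa)\cap Y^j_{v^*}|\le IG^{\kappa-198}. \tag{6.4}$$

Return to the original sets $X_u^i$, and let $\hat X_u$ be the results of their $(k_2,180,15)$-cleaning. The set $X^i_{u^*}$ loses at most $\Lambda G^{15}$ pieces. By (6.4), each of them reduces the mean in (6.3) by at most $IG^{-18}$. The total reduction is at most $\Lambda IG^{-3}\le I/(8\Lambda G)$. Thus the numbers

$$q_j=|\hat X_{u^*}\cap F\cap Y^j_{v^*}|,\qquad q'_j=|F\cap Y^j_{v^*}|\qquad(j\in S')$$

satisfy $\operatorname{avg}q_j\ge I/(8\Lambda G)$ and, by (6.4) again, $\operatorname{avg}q'_j\le IG^{22}$. Consequently, for some $j\in S'$,

$$q_j-\frac{q'_j}{16\Lambda G^{23}}\ge\frac I{16\Lambda G}.$$

Round $q_j$ down to a power of two $I_1$. Then

$$I\le32\Lambda GI_1,\qquad q'_j\le32\Lambda G^{23}I_1 . \tag{6.5}$$

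In particular, $2\le I_1\le n$. Put $\hat Y_v=F\cap Y_v^j$ if this set has at most $32\Lambda G^{23}I_1$ elements, and $\hat Y_v=\emptyset$ otherwise. By (6.5), $|\hat X_{u^*}\cap\hat Y_{v^*}|\ge I_1$.

Take $h=k_2$ and $J=I_1^h/2$. Split $N^h$ into the two classes $\Phi_i(T)\le G^{-130h}$ and $\Phi_i(T)>G^{-130h}$. One of them contains at least $J$ tuples of $(\hat X_{u^*}\cap\hat Y_{v^*})^h$. Let $P_u$ and $R_v$ consist of the tuples of this class in $\hat X_u^h$ and $\hat Y_v^h$. Then (5.1) holds, and $|R_v|\le(32\Lambda G^{23}I_1)^h$.

For the first class, Lemma 5(b) and (6.5) give $|P_u|\le(32\Lambda^2G^{101}I_1)^h$. So (5.2) holds with $\alpha=101$. By (6.1), inequality (5.3) holds with $\beta=130-23=107$.

For the second class, note that $15(1-130/180)>4$. Lemma 7 and (6.5) give

$$|P_u|\le(2\Lambda IG^{96})^h\le J(128\Lambda^2G^{97})^h,$$

so (5.2) holds with $\alpha=97$. For a non-violating pair, Lemma 5(c) and (6.5) give

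$$|P_u\cap R_v|\le(\Lambda IG^{-100})^h\le J(64\Lambda^2G^{-99})^h,$$

so (5.3) holds with $\beta=99$.

For both classes $\beta-\alpha\ge2$, and Lemma 6 gains a factor $G^{k_2}\ge n^{k_2/700}$. We must enumerate the side, the class, $i$, $j$, $I_1$ and $T_0$. The tuple $T_0$ has at most $n^{k_1}\le n^{k_2/1400}$ values, and the other parameters have $n^{O(1)}$ values. The total time is

$$\tilde O\big(Q^2n^{k_1+k_2}+Q^3n^{-k_2/1400+O(\eta)p}\big). \tag{6.6}$$

It remains to fix $\eta$. We have $n^{k_1+k_2}\le m^{2\ell}\le Q$, so the first terms of (6.2) and (6.6) are at most $Q^3$. For large $p$ we have $k_1\ge\tau p/2000$, and the exponents of $n$ in the second terms are at most

$$\big(-10^{-8}\tau+O(\eta)\big)p .$$

The integer $M$ was fixed in Lemma 5, and $\tau\ge1/(7M)$. Hence this expression is negative for a sufficiently small absolute constant $\eta$. Both bounds are then $\tilde O(Q^3)$. □

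We can now state the main result.

**Theorem 2.** *There are absolute constants $\delta>0$ and $C$, and a randomized algorithm, with the following property. Let $A_1,\dots,A_m$ be non-negative rational $n\times n$ matrices and let $\epsilon\in(0,1)$ be rational, all these numbers having bit size at most $L\ge 2$. Suppose that $n\ge C$ and $(\ln m)/\epsilon\ge C$. Then the algorithm runs in time at most*

$$n^{(1/2-\delta)(\ln m)/\epsilon}\,L^C$$

*and returns a rational number $\lambda$ such that*

$$\lambda\le\rho(A_1,\dots,A_m)\le e^\epsilon\lambda . \tag{6.7}$$

*The first inequality always holds, and the second holds with probability at least $2/3$.*

*Proof.* Apply Lemma 2 and Theorem 1 with $(1-\eta/4)\epsilon$ in place of $\epsilon$, and with $\zeta=\eta\epsilon/4$. Since $e^{(1-\eta/4)\epsilon}(1+\zeta)\le e^\epsilon$, we obtain (6.7). We have $(\frac12-\eta)/(1-\frac\eta4)\le\frac12-\frac{3\eta}4$, and polynomials in $m$ and $1/\epsilon$ are bounded by $n^{o(1)p}$. By (3.1), the running time is

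$$n^{(1/2-3\eta/4+o(1))p+O(1)}L^{O(1)} .$$

For large $n$ and $p$ this gives the claim with $\delta=\eta/2$. □

Thus $\xi=e^\epsilon\lambda$ has relative quality at least $1-\epsilon$ with probability at least $2/3$. Taking the largest output of $t$ independent runs reduces the probability of error to $3^{-t}$.

## 7. Discussion

For non-negative matrices, the quality of the Kronecker bound (1.2) can be reached, for large $k$ and $n$, in randomized time smaller than the square root of the dimension $n^k$ of the lifted matrix. In particular, the exponent supplied by John's theorem is not the true complexity of this problem.

The result is asymptotic. We have not optimized $\delta$, and the value given by the proof is far too small for practical use. The improvement concerns large dimension, for example $n\to\infty$ with $m$ and $\epsilon$ fixed and $p\ge C$. For fixed $n$ and $\epsilon\to0$, the symmetric liftings of [16] have size polynomial in $1/\epsilon$ and are preferable.

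We have not obtained the same improvement for general matrices. Non-negativity is used when we pass from $B(a,b)$ to the smaller matrices $C(a,b)$, and again when we bound an intersection of level sets by an entry of a product. Semidefinite lifting creates an invariant cone, but it does not justify these entrywise steps. We leave open whether (1.3) is attainable for matrices with entries of both signs, and whether it is attainable deterministically. Random choices are made only in Lemma 6.
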